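# The Privacy Price of Data-Free Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-free pruning fixes the trainable directions of a model before the private data are read, so choosing the mask uses no privacy budget. A pruned trainer that must match an unpruned one may nevertheless have to leak more. This paper determines how much more, up to logarithmic factors, with no assumption on the loss.

Consider any fine-tuning algorithm on $n$ records with concentrated privacy parameter $\rho$, whose update is rotation invariant when the records are removed. We reproduce its output law, up to total variation $\delta$, inside the span of $K$ public, data-independent Gaussian directions. Once $K\ge\tilde O(n^2\rho)$, the directions and their trained coefficients can be published together with privacy parameter $\rho\,(1+\tilde O(n^2\rho/K))$, up to the same slack $\delta$. Neither bound depends on the model size. For pure $\epsilon$-private algorithms, $\tilde O(n\epsilon)$ directions suffice.

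In the worst case, $\Omega(n^2\rho)$ directions and a relative overhead of $\Omega(n^2\rho/K)$ are necessary. Obtaining the mask by post-processing, which has no overhead, requires $\Omega(n^4\rho^2)$ directions in high dimension.

## I. Introduction

Differentially private (DP) fine-tuning is often restricted to a small part of a large model. Liu et al. [1] combine a private zeroth-order optimizer, DP-ZOSO, with a mask computed without the private data. They report good accuracy when only a few percent of the parameters are trained. Their privacy analysis charges nothing for the mask and stays valid when the mask and the random directions are public. Their utility bound has no term for what the mask removes, and they leave the pruning rate as a hyperparameter.

This suggests comparing pruned and unpruned training at equal output:

> How much additional privacy loss does a trainer incur if it must produce the same model as an unpruned private algorithm, using only $K$ public, data-free directions?

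Showing that the subspace contains a good model does not answer this. An observer who knows the subspace sees which model was chosen and also which alternatives were passed over. Both depend on the data.

Two general techniques apply, and both need many directions. Let $k\asymp n^2\rho$ measure how far the data can move the output distribution. Private compression schemes [11]–[14] select one of many data-independent samples, and may need $e^{\Omega(k)}$ of them. Alternatively, one can run the unpruned algorithm and draw a subspace through its output. This is post-processing and costs no privacy, but we show that the subspace is close to data-free only if $K=\Omega(\min\{k^2,d\})$.

**Our contributions.** First, we study a random subspace of dimension $\tilde O(k)$ through the private output. Its spanning vectors can be jointly far from Gaussian. We show that each one is almost Gaussian given the others, so they can be selected one at a time from a public Gaussian pool.

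Second, we bound what the rejected vectors reveal. Composing worst-case guarantees over the selections would give a bound that grows with $k$. We instead charge each rejection to an increment of the original algorithm's privacy loss. The total charge is a small fraction of the original budget.

Third, we give a membership test that uses the public subspace and shows that this fraction is unavoidable.

In summary:

- Every rotation-invariant private algorithm can be pruned to $K\ge\tilde O(k)$ public directions with relative privacy overhead $\tilde O(k/K)$ (Theorem 1).
- Pure $\epsilon$-DP algorithms can be pruned to $\tilde O(n\epsilon)$ directions, with an approximate DP guarantee (Theorem 2).
- Both dimensions, and the overhead in Theorem 1, are optimal up to logarithms (Theorem 3).

The results are information-theoretic. The construction uses conditional densities of the given algorithm and is not claimed to be efficient.

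## II. Background and Related Work

### A. Private Fine-Tuning with Few Parameters

Private fine-tuning has been restricted to low-rank modules [2], masks [1], [3] and estimated subspaces [4]. Dimension-independent guarantees are known under spectral conditions on the gradients or the Hessian [5], [6]. Hu et al. [7] study the privacy supplied by the randomness of a projection. Here the directions are public, and the loss is arbitrary.

### B. Training in Random Subspaces

Li et al. [8] found that networks can be trained in small random subspaces. Larsen et al. [9] relate the required dimension to Gaussian width, with sharp hitting guarantees for convex targets. Klartag and Regev [10] proved sampling theorems for arbitrary subsets of the sphere. Their theorem on random equators is our geometric tool. None of these works concerns the privacy of the point selected.

### C. Private Compression

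Rejection and importance sampling have been used to compress local randomizers [11]–[13]. The Poisson private representation [14] simulates a general mechanism exactly, at a constant-factor cost in $\epsilon$. Splitting one large selection into many small ones is an idea from relative entropy coding [15]. We use both ideas. What is new is a data-independent splitting that works for an arbitrary output law, together with a privacy overhead that vanishes at a nearly optimal rate.

## III. Preliminary

Write $\gamma=N(0,I_d)$, and let $C,c>0$ denote absolute constants that may change between occurrences. Total variation is $\mathrm{TV}$, and Rényi divergence is
$$D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E_P\big[(dP/dP')^{\alpha-1}\big].$$
Throughout, $0<\delta\le1/4$ and $\ell=\log(1/\delta)$.

### A. Fine-Tuning and Data-Free Pruning

A fine-tuning algorithm $\mathcal A$ maps a dataset $D$ of $n$ records to an update $W=\theta-\theta^0\in\mathbb R^d$. Its law is $Q_D$.

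**Definition 1 (Pruned algorithm).** A *$K$-pruned algorithm* draws $V=(v_1,\dots,v_K)\in\mathbb R^{d\times K}$ from a law that does not depend on $D$. It then computes $u\in\mathbb R^K$ from $V$, $D$ and private coins, and publishes $(V,u)$. It *$\delta$-reproduces* $\mathcal A$ if, for every $D$, the law of $Vu$ is within total variation $\delta$ of $Q_D$.

Reproduction transfers every high-probability utility guarantee, for every loss, with extra failure probability $\delta$. Privacy always refers to the pair $(V,u)$.

Gaussian directions span the same random subspace as a mask of rate $K/d$ in a uniformly random basis. Some change of basis is needed, because a coordinate mask misses a task on one random coordinate with probability $1-K/d$.

### B. Differential Privacy

Two datasets are adjacent if one is obtained from the other by replacing a record with a null record $\bot$. We use the standard notions of $(\epsilon,\delta)$-DP and $\epsilon$-DP.

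**Definition 2 (Concentrated privacy [16], [17]).** An algorithm is *$(\rho,\omega)$-tCDP* if its output laws on adjacent datasets satisfy $D_\alpha\le\alpha\rho$, in both directions, for $1<\alpha\le\omega$. It is *$\rho$-zCDP* if this holds for all $\alpha>1$. We call it *$\delta$-approximately $(\rho,\omega)$-tCDP* if, for each adjacent pair, these inequalities hold after changing each of the two laws by at most $\delta$ in total variation.

By Markov's inequality, the last property implies
$$\big(\epsilon,(2+e^{\epsilon})\delta\big)\text{-DP}\quad\text{with}\quad\epsilon=\omega\rho+\frac{\ell}{\omega-1}.\tag{1}$$
The best order is $\omega=1+\sqrt{\ell/\rho}$, as in the moments accountant [18].

**Assumption 1.** There is a rotation-invariant law $Q_0$ on $\mathbb R^d$ such that $D_2(Q_D\|Q_0)\le k$ for every $D$.

**Lemma 1.** Assumption 1 holds in the following cases.

1. If $\mathcal A$ has a rotation-invariant output on $(\bot,\dots,\bot)$, one can take $k=n\epsilon$ when $\mathcal A$ is $\epsilon$-DP, and $k=2n^2\rho$ when it is $\rho$-zCDP.
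2. For DP-ZOSO [1] with $T$ steps, $P$ directions per step, batch size $m$ and noise multiplier $\sigma$, one can take $k=TPm^2/\sigma^2$. The same holds for DP-SGD with $P=1$.

*Proof.* The first claim is group privacy [16]. For the second, let $Q_0$ be the output law when all clipped quantities are zero. The update is then a linear combination of isotropic random vectors, so $Q_0$ is rotation invariant. Given the batches, the directions and the past, each of the $TP$ Gaussian releases is shifted by at most $m/\sigma$ standard deviations. Adaptive composition of $D_2$ gives the bound. ∎

Where the moments accountant gives $\rho\asymp TPm^2/(n^2\sigma^2)$, the second case also has $k\asymp n^2\rho$.

### C. Sampling by Equators

**Lemma 2 ([10, Theorem 5.2]).** Let $f,g$ be bounded probability densities with respect to the uniform probability measure on $S^{J-1}$. Put $s=\log(2\|f\|_\infty)\log(2\|g\|_\infty)$. If $s\le cJ$ and $(x,y)$ is a uniformly random orthonormal pair, then
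$$|\mathbb E f(x)g(y)-1|\le Cs/J.$$

## IV. Methodology

Section IV-A attaches random directions to the output at no privacy cost. Section IV-B selects those directions from a data-free pool. Section IV-C analyzes the privacy of the selection. Lemmas 3–5 are proved in the Appendix.

### A. Planted Directions

Fix $J\le d$. Define a reference law $\pi_0$ as follows. Draw $w_1,\dots,w_J\sim\gamma$ independently, and put $H_j=\mathrm{span}(w_1,\dots,w_j)$. Draw $U$ uniformly from the unit sphere of $H_J$. Draw an independent radius $\tau$ distributed as the norm under $Q_0$, and set $W=\tau U$. Then $W\sim Q_0$.

For $Q\ll Q_0$, the *planted law* of $(w_1,\dots,w_J,W)$ is
$$d\pi_Q=\frac{dQ}{dQ_0}(W)\,d\pi_0 .$$
Under it, $W\sim Q$ and $W\in H_J$. Likelihood ratios depend only on $W$, so
$$D_\alpha(\pi_Q\|\pi_{Q'})=D_\alpha(Q\|Q'),\qquad \mathrm{TV}(\pi_Q,\pi_{Q'})=\mathrm{TV}(Q,Q').\tag{2}$$

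Let $R_j$ be the conditional density, with respect to $\gamma$, of $w_j$ given $w_{<j}$ under $\pi_Q$. On histories of density zero, set $R_j=1$ and $W=0$. Define
$$r_j=\mathrm{clip}_{[-1/8,\,1/8]}(R_j-1),\qquad a_j=r_j-\int r_j\,d\gamma .$$
Then $|a_j|\le1/4$ and $1+a_j$ is a probability density. The amount clipped is $\varphi(R_j)$, where $\varphi(t)=(|t-1|-1/8)_+$.

**Lemma 3 (Each planted direction is almost Gaussian).** Let $D_2(Q\|Q_0)\le k$ and $0<\delta_1\le1/4$. If
$$C\big(k+\log(1/\delta_1)\big)\log(1/\delta_1)\le J\le d,$$
then $\mathbb E_{\pi_Q}\int\varphi(R_j)\,d\gamma\le15\delta_1$ for every $j\le J$.

### B. Private Thinning

> **Algorithm 1: Private Thinning**
>
> **Input:** dataset $D$, and sizes $J,K$ with $4J\le K\le d$. The functions $a_j$ are those of $\pi_{Q_D}$.
>
> 1. Draw $v_1,\dots,v_K\sim\gamma$ independently. Set $p=2J/K$ and $j=1$.
> 2. For $i=1,\dots,K$, as long as $j\le J$: with probability $p\,(1+a_j(v_i))$, keep $v_i$, set $w_j=v_i$ and increase $j$ by one.
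> 3. If fewer than $J$ vectors were kept, set $u=0$. Otherwise draw $W\sim\pi_{Q_D}(\cdot\mid w_1,\dots,w_J)$, and let $u$ be the unique vector supported on the kept indices with $Vu=W$.
> 4. Publish $(V,u)$.

For the analysis, let the stream $v_1,v_2,\dots$ be infinite, so that $J$ vectors are eventually kept. The *transcript* consists of the stream, the kept indices and $W$. The published pair is a data-independent function of the transcript.

Since $\int a_j\,d\gamma=0$, each trial keeps its vector with probability exactly $p$, given the past. A kept vector has density $1+a_j$, and a rejected one has density
$$q_j=1-\frac{p}{1-p}\,a_j\in[3/4,\,5/4].$$
The transcript can therefore be generated in another order:

1. Draw $w_j\sim(1+a_j)\gamma$ successively, and then draw $W$.
2. Draw independent counts $N_j$ with $\Pr(N_j=t)=p(1-p)^t$ for $t\ge0$.
3. Insert $N_j$ independent samples of $q_j\gamma$ before $w_j$, and append independent samples of $\gamma$ after $w_J$.

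The *ideal transcript* $\mathsf T(Q)$ replaces step 1 by $(w_1,\dots,w_J,W)\sim\pi_Q$.

**Lemma 4 (Accuracy and continuity).** Under the conditions of Lemma 3, the real transcript for $Q$ is within total variation $15J\delta_1$ of $\mathsf T(Q)$. For all $Q,\hat Q\ll Q_0$,
$$\mathrm{TV}\big(\mathsf T(Q),\mathsf T(\hat Q)\big)\le5J\,\mathrm{TV}(Q,\hat Q).$$

### C. Privacy Analysis

The bounds in the next lemma depend on the keep rate $p$, but not on the number of selections.

**Lemma 5 (Cost of the rejected directions).** Let $Q,Q'\ll Q_0$ satisfy $e^{-b}Q'\le Q\le e^bQ'$ with $b>0$, and let $p\le1/2$. Then
$$\mathrm{KL}(\mathsf T(Q)\|\mathsf T(Q'))\le(1+24p)\,\mathrm{KL}(Q\|Q').\tag{3}$$
If $\alpha=1+\lambda>1$ and $\alpha\lambda pb^2\le1/200$, then
$$D_\alpha(\mathsf T(Q)\|\mathsf T(Q'))\le D_\alpha(Q\|Q')+50\,\alpha pb^2(1+\lambda b),\tag{4}$$
$$D_\alpha(\mathsf T(Q)\|\mathsf T(Q'))\le b+\frac{\log2}{\lambda}.\tag{5}$$

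In both theorems below, $J=\lceil C_1k\ell\rceil$ for a sufficiently large absolute constant $C_1$.

**Theorem 1 (Concentrated privacy).** Let $\mathcal A$ satisfy Assumption 1 with $\ell\le k\le\delta^{-2}$. Suppose it is $(\rho,\omega)$-tCDP, where $\delta^2\le\rho\le1$ and $\omega=1+\sqrt{\ell/\rho}$. If $Ck\ell^3\le K\le d$, then Algorithm 1 $\delta$-reproduces $\mathcal A$ and is $\delta$-approximately $(\rho',\omega)$-tCDP with
$$\rho'=\rho\Big(1+\frac{Ck\ell^3}{K}\Big).$$
The approximating laws in Definition 2 also have KL divergence at most $\rho(1+Ck\ell/K)$.

*Proof.* Put $\delta_1=\delta/(100J)$. Since $k\le\delta^{-2}$, we have $\log(1/\delta_1)\le\ell\,(4+\log(200C_1))$. Together with $k\ge\ell$, this shows that Lemma 3 applies once $C_1$ is large.

*Reproduction.* Fewer than $J$ successes occur in $K$ trials with probability at most $e^{-J/4}\le\delta/2$, by the Chernoff bound. In the ideal transcript $W\sim Q_D$. By Lemma 4, the total error is at most $\delta/2+15J\delta_1\le\delta$.

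*Reduction to bounded privacy loss.* Let $Q,Q'$ be the output laws on adjacent datasets. Put $L=\log(dQ/dQ')$ and $\lambda_0=\omega-1\ge1$. Then $\lambda_0\omega\rho\le2\ell$. Define
$$b_0=\frac{2\ell+\log(2/\delta_1)}{\lambda_0},\qquad E=\{|L|>b_0\}.$$
Markov's inequality bounds $Q(L>b_0)$ and $Q'(L<-b_0)$ by $\delta_1/2$. Each of these events is no more likely under the other law. Hence $Q(E),Q'(E)\le\delta_1$.

By Pinsker's inequality, the measure $\min(Q,Q')\mathbf 1_{E^c}$ has mass at least $1-\sqrt{\rho/2}-\delta_1\ge1/4$. Let $\nu$ be its normalization. Apply to both laws the channel that replaces any output in $E$ by a sample from $\nu$, and call the results $\hat Q,\hat Q'$.

This moves each law by at most $\delta_1$ and increases no Rényi divergence. Moreover,
$$Q\mathbf 1_{E^c}\le\hat Q\le(1+4\delta_1)\,Q\mathbf 1_{E^c},$$
and likewise for $Q'$. So $|\log(d\hat Q/d\hat Q')|\le b:=b_0+4\delta_1$. Since $\delta\le\sqrt\rho$, we have $b\le C\sqrt{\rho\ell}$.

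*Privacy.* By Lemma 4, the real transcripts are within $20J\delta_1\le\delta$ of $\mathsf T(\hat Q)$ and $\mathsf T(\hat Q')$. For $\alpha=1+\lambda\le\omega$,
$$\lambda b\le C\ell,\qquad \alpha\lambda pb^2\le Cp\ell^2,\qquad p\le Ck\ell/K.$$
The lower bound on $K$ therefore lets us apply (4), in both directions:
$$D_\alpha(\mathsf T(\hat Q)\|\mathsf T(\hat Q'))\le\alpha\rho+C\alpha p\rho\ell^2\le\alpha\rho'.$$
The KL bound follows from (3). Both bounds pass to $(V,u)$ by post-processing. ∎

**Theorem 2 (Pure privacy).** Let $\mathcal A$ be $\epsilon$-DP with $\epsilon\le1$, and let it satisfy Assumption 1 with $\ell\le k\le\delta^{-2}$. If $Ck\ell\le K\le d$, then Algorithm 1 $\delta$-reproduces $\mathcal A$ and is $(\epsilon',(2+e^{\epsilon'})\delta)$-DP with
$$\epsilon'=\epsilon\Big(1+C\sqrt{k\ell^3/K}\Big).$$

*Proof.* Reproduction is proved as before. The lower bound on $K$ ensures $p\le1/400$. Take $b=\epsilon$ and $\lambda=1/(20\epsilon\sqrt p)\ge1$, so that $\alpha\lambda pb^2\le1/200$. By (5) and Markov's inequality, the ideal transcript's privacy loss exceeds
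$$\epsilon+\frac{\log(2/\delta)}{\lambda}=\epsilon\big(1+20\sqrt p\,\log(2/\delta)\big)$$
with probability at most $\delta$. Lemma 4 transfers this guarantee to the real transcripts. ∎

**Remark 1.** By (1), Theorem 1 multiplies the usual value $\epsilon=\rho+2\sqrt{\rho\ell}$ by at most $1+Ck\ell^3/K$. For $k\asymp n^2\rho$ and $0<\eta\le1$, a pruning rate of $\tilde O(n^2\rho/(\eta d))$ thus preserves the output law and costs a factor $1+\eta$ in $\epsilon$.

**Remark 2.** At most $J=O(k\ell)$ coefficients are nonzero, whatever the pool size. A larger pool makes the rejections less informative without enlarging the trained model.

## V. Lower Bounds

Let the records be unit vectors, with $\bot=0$. The Gaussian mechanism
$$\mathcal G(D)=\sqrt{2\rho}\,\sum_{i=1}^n x_i+G,\qquad G\sim\gamma,$$
is one full-batch step of DP-SGD on a linear loss. It is $\rho$-zCDP and satisfies Assumption 1 with $k=2n^2\rho$. The next theorem allows any data-independent law for the directions.

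**Theorem 3.** Let $\rho\le1$, $k=2n^2\rho$ and $C\le k\le d/4$.

**(a) Dimension.** A $K$-pruned algorithm that $\delta$-reproduces $\mathcal G$ has $K\ge k/2$. Also, whenever $C\le n\epsilon\le d$, some $\epsilon$-DP algorithm with rotation-invariant null output requires $K\ge cn\epsilon$.

**(b) Overhead.** Let $2k\le K\le d$. If a $K$-pruned algorithm $\delta$-reproduces $\mathcal G$ and is $\delta$-approximately $(\rho',\omega)$-tCDP for some $\omega>1$, then
$$\rho'\ge\frac{\rho}{1-\eta}-C\delta^{c},\qquad\text{where}\quad\eta=\Big(1-\frac1n\Big)^2\frac kK-\frac kd .$$

**(c) Post-processing.** Suppose a data-independent channel maps $W=\mathcal G(D)$ to a $K$-dimensional subspace containing $W$. If the subspace's law is within total variation $1/4$ of one fixed law for every $D$, then $K\ge c\min\{k^2,d\}$.

**Remark 3.** For $d\ge4K$ and $\delta\le(\rho/K)^C$, part (b) gives $\rho'\ge\rho(1+k/(8K))$. This matches Theorem 1 up to $O(\ell^3)$ in the overhead. The proof uses only the KL guarantee, for which the gap is $O(\ell)$.

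## VI. Conclusion

At equal output, a public data-free mask of $K$ directions raises the concentrated privacy parameter by a worst-case fraction $\tilde\Theta(n^2\rho/K)$. This holds for rotation-invariant algorithms, regardless of the loss and of the model size.

Several questions remain. The construction is not computationally efficient, and we have not evaluated it experimentally. Its guarantee includes the randomness of $V$, so it does not cover datasets chosen after $V$ is seen. We do not know whether $\tilde O(n\epsilon)$ directions allow pure $O(\epsilon)$-DP for every fixed $V$. We also do not know whether the logarithms, or the square root in Theorem 2, can be removed.

## Appendix: Complete Proofs

### A. Proof of Lemma 3

Unmarked expectations in this proof are under $\pi_0$. For a unit vector $x$, put $f(x)=\mathbb E_\tau\frac{dQ}{dQ_0}(\tau x)$. This is a density on the sphere, and its second moment is at most $e^k$ by Jensen's inequality.

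For $g\ge0$, let $Z_g(H)$ be the average of $g$ over the unit sphere of $H$. Under $\pi_Q$, the vectors $w_1,\dots,w_J$ have joint density $Z_f(H_J)$ with respect to $\gamma^{\otimes J}$.

**Step 1: reduction to the last vector.** This density is symmetric in the $w_j$. The conditional density of $w_j$ given $w_{<j}$ is an average of its conditional densities given all the other vectors. Since $\varphi$ is convex, it suffices to treat $j=J$.

**Step 2: comparison with a hyperplane.** Given $H_J$, the subspace $H_{J-1}$ is a uniform hyperplane in it. Define
$$\Delta(g)=\Big(|Z_g(H_{J-1})-Z_g(H_J)|-\tfrac1{17}Z_g(H_J)\Big)_+ .$$
This is subadditive in $g$, and
$$\mathbb E[\Delta(g)\mid H_J]\le2Z_g(H_J).\tag{6}$$

Split $f=f_1+f_2$ with $f_1=\min(f,e^k/\delta_1)$. Then $f_2\le\delta_1e^{-k}f^2$, so (6) gives $\mathbb E\Delta(f_2)\le2\delta_1$.

Fix $H_J$ and put $z_1=Z_{f_1}(H_J)$. If $z_1<\delta_1$, then (6) bounds the conditional expectation of $\Delta(f_1)$ by $2\delta_1$. Otherwise, for unit $y\in H_J$, define
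$$A(y)=Z_{f_1}(H_J\cap y^\perp)/z_1 .$$
The density $f_1/z_1$ is at most $e^k/\delta_1^2$. Apply Lemma 2 in $H_J$ to this density and a normalized indicator function. By the condition on $J$, the average of $A$ over any set of measure at least $\delta_1$ is within $1/17$ of $1$.

Hence the sets $\{A>18/17\}$ and $\{A<16/17\}$ both have measure less than $\delta_1$. Enlarging the first to measure exactly $\delta_1$ shows that the integral of $A$ over it is at most $2\delta_1$. It follows that $\mathbb E[\Delta(f_1)\mid H_J]\le3\delta_1z_1$.

Since $\mathbb Ez_1\le1$, the three contributions give $\mathbb E\Delta(f)\le7\delta_1$.

**Step 3: conditioning on the first $J-1$ vectors.** Write $z=Z_f(H_J)$, $z'=Z_f(H_{J-1})$ and $\Delta=\Delta(f)$. Let a bar denote conditional expectation given $w_{<J}$. We have $|z'-z|\le z/17+\Delta$. Since $z'$ is a function of $w_{<J}$, averaging gives $|z'-\bar z|\le\bar z/17+\bar\Delta$.

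Add these inequalities and use $z\le\bar z+|z-\bar z|$ to obtain
$$|z-\bar z|\le\frac{\bar z}{8}+\frac{17}{16}(\Delta+\bar\Delta).$$
Finally $R_J(w_J)=z/\bar z$, and $\bar z$ is the density of $w_{<J}$. Therefore
$$\mathbb E_{\pi_Q}\int\varphi(R_J)\,d\gamma=\mathbb E\big(|z-\bar z|-\bar z/8\big)_+\le\frac{17}{8}\cdot7\delta_1\le15\delta_1.\qquad∎$$

### B. Proof of Lemma 4

We have $|R_j-1-r_j|=\varphi(R_j)$ and $\int(R_j-1)\,d\gamma=0$. So $|\int r_j\,d\gamma|\le\int\varphi(R_j)\,d\gamma$, and
$$\mathrm{TV}\big(R_j\gamma,(1+a_j)\gamma\big)\le\int\varphi(R_j)\,d\gamma .$$
Couple the real and ideal kept vectors one at a time. By Lemma 3, they disagree somewhere with probability at most $15J\delta_1$. Given the kept vectors, the two transcripts have the same conditional law. This proves the first claim.

For the second, let $Z_j$ and $\hat Z_j$ be the densities of $w_{\le j}$ under $\pi_Q$ and $\pi_{\hat Q}$. By (2),
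$$\mathbb E_{\pi_Q}\int|R_j-\hat R_j|\,d\gamma=\|Z_j-Z_{j-1}\hat R_j\|_1\le\|Z_j-\hat Z_j\|_1+\|Z_{j-1}-\hat Z_{j-1}\|_1\le4\,\mathrm{TV}(Q,\hat Q).$$
Clipping is 1-Lipschitz and centering at most doubles an $L^1$ norm. Hence
$$\mathrm{TV}(q_j\gamma,\hat q_j\gamma)\le\frac p{1-p}\int|R_j-\hat R_j|\,d\gamma .$$
Couple the two planted laws optimally, use the same counts $N_j$, and couple the rejected vectors one by one. Since $\mathbb EN_j=(1-p)/p$, the disagreement probability is at most $(1+4J)\,\mathrm{TV}(Q,\hat Q)$. ∎

### C. Proof of Lemma 5

Expectations are under $\pi_Q$, and primes refer to $Q'$. Put
$$L=\log\frac{dQ}{dQ'}(W),\qquad h_j=\int\Big(\sqrt{R_j}-\sqrt{R_j'}\Big)^2d\gamma,\qquad S=\sum_{j=1}^Jh_j .$$
Each $h_j$ is a function of $w_{<j}$.

**Step 1: the sum $S$ is small.** The quantity $h_j$ is at most $\mathrm{KL}(R_j\gamma\|R_j'\gamma)$. The chain rule and (2) give
$$\mathbb ES\le\mathrm{KL}(Q\|Q').\tag{7}$$

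In the same way, $\mathbb E[\sum_{i\ge j}h_i\mid w_{<j}]$ is at most the KL divergence between the two conditional laws of $w_{\ge j}$. Their log-likelihood ratio $Y$ lies in an interval of length $2b$. Conditionally on $w_{<j}$, Hoeffding's lemma gives $1=\mathbb Ee^{-Y}\le\exp(-\mathbb EY+b^2/2)$. Thus
$$\mathbb E\Big[\sum_{i\ge j}h_i\,\Big|\,w_{<j}\Big]\le\frac{b^2}2,\qquad\text{and in particular}\quad h_j\le\frac{b^2}2.\tag{8}$$

We now use the classical energy argument (see [19]). For every integer $t\ge1$,
$$S^t\le t!\sum_{i_1\le\dots\le i_t}h_{i_1}\cdots h_{i_t}.$$
Condition on $w_{<i_{t-1}}$, sum over $i_t$ using (8), and repeat. This gives $\mathbb ES^t\le t!\,(b^2/2)^t$, so
$$\mathbb Ee^{S/b^2}\le2.\tag{9}$$

**Step 2: one rejected vector.** As a function of $\sqrt{R_j}$, the clipped value $r_j$ has Lipschitz constant $2\sqrt{9/8}$. Hence $\int(a_j-a_j')^2d\gamma\le4.5h_j$.

As a function of $\log R_j$, it has Lipschitz constant $9/8$. Since $e^{-2b}R_j'\le R_j\le e^{2b}R_j'$, we get $|a_j-a_j'|\le4.5b$.

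Put $x=q_j/q_j'-1$. Using $q_j,q_j'\in[3/4,5/4]$ and $p/(1-p)\le2p$,
$$x\ge-\tfrac25,\qquad|x|\le12pb,\qquad\int q_j'x\,d\gamma=0,\qquad\int q_j'x^2\,d\gamma\le24p^2h_j.\tag{10}$$

KL divergence is at most $\chi^2$ divergence, so each rejection before $w_j$ contributes at most $24p^2h_j$ to the KL divergence. There are at most $1/p$ such rejections in expectation. With (2) and (7), this proves (3).

Now assume $\alpha\lambda pb^2\le1/200$. Then $\lambda pb\le1/20$. Taylor's theorem gives
$$(1+x)^\alpha\le1+\alpha x+\alpha\lambda x^2e^{\lambda|x|}\qquad\text{for }x\ge-2/5.$$
By (10),
$$g_j:=\int q_j^{\alpha}(q_j')^{-\lambda}\,d\gamma\le1+24e^{0.6}\alpha\lambda p^2h_j\le1+44\,\alpha\lambda p^2h_j .$$

**Step 3: all rejected vectors.** By (8), $44\alpha\lambda ph_j\le0.11$. Averaging over the geometric count gives
$$\sum_{t\ge0}p(1-p)^tg_j^t=\frac1{1-\frac{1-p}{p}(g_j-1)}\le e^{\kappa h_j},\qquad\kappa:=50\alpha\lambda p .$$
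Given the kept vectors and $W$, the blocks of rejected vectors are independent. Therefore
$$e^{\lambda D_\alpha(\mathsf T(Q)\|\mathsf T(Q'))}\le\mathbb Ee^{\lambda L+\kappa S}.\tag{11}$$
Since $L\le b$ and $\kappa b^2\le1/4$, (9) bounds the right side by $2e^{\lambda b}$. This is (5).

For (4), let $\nu$ have density $e^{\lambda L}/\mathbb Ee^{\lambda L}$ with respect to $\pi_Q$. The denominator equals $e^{\lambda D_\alpha(Q\|Q')}\ge1$, so this density is at most $e^{\lambda b}$. Jensen's inequality and (9) give
$$\mathbb E_\nu e^{\kappa S}\le\big(\mathbb E_\nu e^{S/b^2}\big)^{\kappa b^2}\le\big(2e^{\lambda b}\big)^{\kappa b^2}.$$
Substitute this in (11), take logarithms and divide by $\lambda$. ∎

### D. Proof of Theorem 3

Let $H$ be the span of the directions, padded to dimension $K$ without using the data. Let $\Pi$ be the orthogonal projection onto $H$. Let $x,y$ be independent uniform unit vectors.

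**(a)** On $D=(x,\dots,x)$, the mechanism outputs $\sqrt k\,x+G$. Since $C\le k\le d/4$, Gaussian concentration shows that its output satisfies
$$s^2:=\frac{\langle W,x\rangle^2}{\|W\|^2}\ge\frac{3k}{4d}\qquad\text{with probability at least }0.99.\tag{12}$$
A pruned output lies in $H$, so $s^2\le\|\Pi x\|^2$. As $H$ is independent of $x$,
$$\frac Kd=\mathbb E\|\Pi x\|^2\ge(0.99-\delta)\frac{3k}{4d}\ge\frac k{2d}.$$

For pure privacy, sample a unit vector $w$ with density proportional to
$$\exp\big(\epsilon\,\#\{i:\langle w,x_i\rangle\ge a\}\big),$$
where $a>0$ is chosen so that each cap has measure $e^{-n\epsilon/2}$. Removing a record multiplies both the weight and its normalizer by factors in $[e^{-\epsilon},1]$. So the mechanism is $\epsilon$-DP, and it is uniform on the null dataset.

A cap with threshold $a\le1/2$ has measure at least $ce^{-Cda^2}$. Hence $a^2\ge cn\epsilon/d$. On $(x,\dots,x)$ the output lies in the cap with probability at least $0.99$. The preceding argument now gives $K\ge cn\epsilon$.

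**(b)** We use a correlation test, as in tracing attacks [20], after subtracting the part of the output that the public subspace predicts.

Compare $D=(x,\dots,x,\bot)$ with $D'=(x,\dots,x,y)$. Put
$$\mu=\sqrt{2\rho},\qquad k_1=2(n-1)^2\rho,\qquad h=\sqrt{k_1}\,x,\qquad\beta=\frac{\mu}{1-\eta}\le2\sqrt2 .$$
Define
$$B=\frac{\|W\|^2}d-\frac2K\langle W,h\rangle+\frac d{K^2}\|\Pi h\|^2,\qquad T_0=\beta\Big\langle W-\frac dK\Pi h,\;y\Big\rangle-\frac{\beta^2}2B .$$

*Under $D$.* Since $W\in H$, we have $B=\|W-\frac dK\Pi h\|^2/d$. The vector $y$ is independent of $(x,H,W)$. It satisfies $\mathbb Ee^{\langle\xi,y\rangle}\le e^{\|\xi\|^2/(2d)}$ for every fixed $\xi$. Therefore
$$\mathbb E_De^{T_0}\le1.\tag{13}$$

*Under $D'$.* Couple $W$ with an exact output $\tilde W=h+\mu y+G$, so that they differ with probability at most $\delta$. Define $\tilde B$ and $\tilde T_0$ by substituting $\tilde W$ for $W$.

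Because the subspace is data-free, $H$, $x$ and $y$ are still independent. So $\mathbb E\langle\Pi h,y\rangle=0$ and $\mathbb E\|\Pi h\|^2=k_1K/d$. Also,
$$\mathbb E\langle\tilde W,y\rangle=\mu,\qquad\mathbb E\langle\tilde W,h\rangle=k_1,\qquad\mathbb E\|\tilde W\|^2\le d+k .$$
Thus $\mathbb E\tilde B\le1-\eta$, and
$$\mathbb E\tilde T_0\ge\beta\mu-\frac{\beta^2}{2}(1-\eta)=\frac\rho{1-\eta}.\tag{14}$$

*Truncation.* Dropping the two nonnegative terms of $\tilde B$ gives
$$\tilde T_0\le\beta\langle\tilde W,y\rangle-\beta\frac dK\langle\Pi h,y\rangle+\frac{\beta^2}K\langle\tilde W,h\rangle .$$
For $q\ge2$, each term has $L^q$ norm at most $Cq$. For the first and third, this follows from Gaussian and spherical moment bounds and $k\le K\le d$. For the second, use
$$\|\langle\Pi x,y\rangle\|_{L^q}\le C\sqrt{q/d}\;\big\|\,\|\Pi x\|\,\big\|_{L^q}\le Cq\sqrt K/d .$$
Consequently $\mathbb E(\tilde T_0-t)_+\le Ce^{-ct}$ for $t\ge0$.

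Let $T$ be $T_0$ clipped to $[-t,t]$, with $t=\ell/2$. For each $(x,y)$, the approximating laws $P,P'$ of Definition 2 satisfy
$$\rho'\ge\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}T-\mathbb E_Pe^T+1 .$$
Replacing them by the real laws changes the right side by at most $(2t+e^t)\delta$. Now average over $x$ and $y$.

By (13), $\mathbb E_De^T\le1+e^{-t}$. By (14) and the coupling, $\mathbb E_{D'}T\ge\rho/(1-\eta)-Ce^{-ct}-2t\delta$. Hence
$$\rho'\ge\frac\rho{1-\eta}-Ce^{-ct}-e^{-t}-(4t+e^t)\delta\ge\frac\rho{1-\eta}-C\delta^c .$$

**(c)** Assume $K\le d/4$, and take $D=(x,\dots,x)$. Here $H$ is the subspace produced by the channel. By hypothesis, the law of $(x,H)$ is within $1/4$ of a product law.

Under a product law, $d\|\Pi x\|^2$ has mean $K$ and variance at most $2K$. So it is at most $K+10\sqrt K$ with probability at least $0.98$.

Under the actual law, write $x=sW/\|W\|+\sqrt{1-s^2}\,x_\perp$. Given $(W,s,H)$, the vector $x_\perp$ is uniform on the unit sphere of $W^\perp$, because the channel sees only $W$. Since $W\in H$,
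$$\|\Pi x\|^2=s^2+(1-s^2)\|\Pi x_\perp\|^2 .$$
The variable $(d-1)\|\Pi x_\perp\|^2$ has mean $K-1$ and variance at most $2K$. Hence $\|\Pi x_\perp\|^2\ge(K-11\sqrt K)/d$ with probability at least $0.98$. Combining this with (12) and $K\le d/4$ gives
$$d\|\Pi x\|^2\ge K-11\sqrt K+k/2\qquad\text{with probability at least }0.97.$$
Two laws within total variation $1/4$ can satisfy both estimates only if $k/2\le21\sqrt K$. Thus $K\ge k^2/1764$. ∎
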